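# Finite-sample dominance of smoothed trimmed means and their mixtures under normal errors

Claude

*Autonomous unpublished manuscript*

A local L-estimator of regression can be computed from the empirical distribution function of the responses or from a kernel-smoothed one. Expansions and simulations suggest that the smoothed version is more accurate, and we prove an exact form of this statement. Suppose that the observations in the local window have equal weights, that the regression function is constant on the window, and that the errors are i.i.d. normal, symmetrically truncated normal, or uniform. Consider the median, a trimmed mean, or any L-estimator with a symmetric unimodal score. Smoothing with a symmetric log-concave kernel then lowers the mean squared error by at least one third of the mean squared difference between the two estimators. This holds for every sample size and every bandwidth, including bandwidths computed from the quasi-ranges of the sample. For a regression function with small oscillation on the window, the inequality persists up to an explicit remainder, provided that the design is i.i.d., the errors are normal, the bandwidth is non-random, and the score is square integrable. Examples show that none of the conditions on the weights, the score, the kernel, and the errors can simply be omitted.

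*Keywords:* L-estimation, smoothed distribution function, finite-sample risk, order statistics, nonparametric regression

*JEL Classification:* C13, C14

## 1 Introduction

Local medians and local trimmed means (Boente and Fraiman, 1994) protect nonparametric regression against outliers, at the price of a loss of accuracy on clean data. Čížek, Tamine, and Härdle (2006) proposed to compute them from a distribution function that is also smoothed in the direction of the response. With a vanishing response bandwidth, this leaves the limit distribution unchanged. Their statistical case for the method therefore rests on a hypothesis, which they supported by simulation: in finite samples, smoothing lowers the mean squared error.

The theory behind this hypothesis is asymptotic. Azzalini (1981) and Falk (1984) found second-order gains for two kinds of smoothed quantiles. Fernholz (1997) and Kozek and Jersky (2013) treated general functionals through their influence functions. Kaplan and Sun (2017) and Fernandes, Guerre, and Horta (2021) obtained expansions for quantile regression with a shrinking bandwidth. Kozek (2003) reduced the asymptotic variance of estimated normal quantiles by combining M-estimators. The small-sample evidence of Hampel, Hennig, and Ronchetti (2011) on smoothed M-estimators comes from simulations and approximations. Smoothed local medians remain in use (Bianco and Boente, 2026), but we know of no result that decides whether smoothing helps a trimmed mean at a given sample size and a given bandwidth.

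We settle this question for normal samples. If $\tilde m$ is a symmetric unimodal L-estimator of the mean $m$ and $\hat m$ is its version smoothed by a symmetric log-concave kernel, then

$$E(\hat m-m)^2+\tfrac13\,E(\tilde m-\hat m)^2\le E(\tilde m-m)^2$$

for all sample sizes and all bandwidths. In this model, no amount of oversmoothing makes the estimator worse than the unsmoothed one. The inequality even holds conditionally on all quasi-ranges, so that the bandwidth and the trimming proportion may be chosen from them.

The proof has two parts. First, given the quasi-ranges, the midpoints of symmetric pairs of order statistics form a chain with convex nearest-neighbour interactions. We apply to it the covariance representation of Helffer and Sjöstrand (1994), whose use for interactions of this type goes back to Naddaf and Spencer (1997). This reduces the comparison of risks to a deterministic inequality for the data-dependent weights of $\hat m$. Second, we prove that inequality using the log-concavity of the kernel.

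Section 2 defines the estimators, and Section 3 contains the main theorem. Section 4 deals with non-constant regression functions and Section 5 with the role of the assumptions. Proofs are collected in Appendix A.

## 2 Local L-estimates of regression

### 2.1 *Model definition*

Let $Y_i=m(\boldsymbol X_i)+\varepsilon_i$, $i=1,\dots,n$, with $\boldsymbol X_i\in\mathbb R^d$. To estimate $m(\boldsymbol x)$, a window of $k$ observations is selected using the design alone, for instance by a uniform kernel or a nearest-neighbour rule. We relabel its responses as $Y_1,\dots,Y_k$ and give them equal weights.

For a distribution function $F$ with a finite mean and for $s\in(0,1]$, let

$$T_s(F)=\frac1s\int_{(1-s)/2}^{(1+s)/2}F^{-1}(u)\,du .$$

This is the $\alpha$-trimmed mean with $\alpha=(1-s)/2$. Its limit $T_0(F)$ as $s\to0$ is the midpoint of the interval of medians. We consider the mixtures

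$$T(F)=\int_{[0,1]}T_s(F)\,d\lambda(s),\tag{1}$$

where $\lambda$ is a probability measure. If $\lambda\{0\}=0$, then $T(F)=\int_0^1J(u)F^{-1}(u)\,du$ with the score $J(u)=\int s^{-1}I(|2u-1|<s)\,d\lambda(s)$. Every probability density $J$ on $(0,1)$ that is symmetric and unimodal about $1/2$ has this form.

### 2.2 *The two estimators*

Let $K$ be a symmetric density with distribution function $K_I$ and a finite mean, and let $h>0$. Put

$$\tilde F(v)=\frac1k\sum_{i=1}^kI(Y_i\le v),\qquad \hat F(v)=\frac1k\sum_{i=1}^kK_I\Big(\frac{v-Y_i}{h}\Big).$$

The empirical and smoothed L-estimators are $\tilde m=T(\tilde F)$ and $\hat m=T(\hat F)$. We also write $\tilde T_s=T_s(\tilde F)$ and $\hat T_s=T_s(\hat F)$.

Thus $\tilde m$ gives the $i$th order statistic the weight $\int_{(i-1)/k}^{i/k}J$, and it is the limit of $\hat m$ as $h\to0$. We use these weights rather than $J(i/k)/k$, which need not be symmetric or sum to one. For the uniform kernel, $\hat T_0$ is the M-estimator of Huber (1964); compare Kaplan and Sun (2017).

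Both estimators are odd, translation equivariant, and nondecreasing in each observation. They are therefore continuous and lie between the smallest and the largest response. If $K$ is supported on $[-1,1]$, then $|\hat m-\tilde m|\le h$, so a non-random bandwidth leaves the breakdown point unchanged.

### 2.3 *Quasi-ranges*

Let $N=\lceil k/2\rceil$ and pair the order statistics from the centre outwards. For $j=1,\dots,N$, the quasi-ranges and the centred midpoints are

$$R_j=Y_{(k-N+j)}-Y_{(N+1-j)},\qquad \mu_j=\tfrac12\{Y_{(k-N+j)}+Y_{(N+1-j)}\}-m(\boldsymbol x).$$

For odd $k$, the first pair is the median alone and $R_1=0$. The interquartile range and Gini's mean difference are functions of $R=(R_1,\dots,R_N)$. Taking $h$ proportional to either of them makes $\hat m$ scale equivariant.

## 3 Finite-sample analysis

In this section, all statements are conditional on the design. We use the following assumptions.

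**A1:** The errors are i.i.d. and independent of the design. Their density is proportional to $\exp\{-v^2/(2\sigma^2)\}$ on $(-a,a)$, where $a,\sigma\in(0,\infty]$ are not both infinite. The normal law corresponds to $a=\infty$ and the uniform law to $\sigma=\infty$.

**A2:** $m(\boldsymbol X_i)=m(\boldsymbol x)$ for all observations in the window.

**A3:** The kernel $K$ is a symmetric log-concave density.

**A4:** The bandwidth $h>0$ and the measure $\lambda$ in (1) are non-random or, more generally, measurable functions of $R$.

Assumption A3 covers the uniform, triangular, Epanechnikov, quartic, Gaussian, and logistic kernels. Assumption A2 is relaxed in Section 4.

Two lemmas prepare the main theorem, and they need some notation. Divide $(0,1)$ into consecutive cells of lengths $\ell_1,\dots,\ell_N$, where $\ell_j=2/k$, except that $\ell_1=1/k$ for odd $k$. We identify $\mathbb R^N$ with the functions that are constant on these cells. Gradients with respect to $\mu$ and adjoints refer to the inner product $\langle f,g\rangle=\int_0^1fg$. The operator $\Pi$ averages a function over each cell, and $E_s$ is the indicator of $(0,s)$.

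Let $\mathcal D$ be the cone of bounded, nonnegative, nonincreasing functions on $(0,1)$. A bilinear form $B$ is called *admissible* if

$$B(f,g)=\langle A\Pi f,\Pi g\rangle,$$

where the linear map $A$ of $\mathbb R^N$ and its adjoint both map $\mathcal D\cap\mathbb R^N$ into itself.

Fix $R$ with $R_1<\dots<R_N<2a$, which holds almost surely. With the conventions $\mu_{N+1}=0$ and $R_{N+1}=2a$, the vector $\mu$ takes values in

$$C=\{\mu\in\mathbb R^N:\ |\mu_j-\mu_{j+1}|\le (R_{j+1}-R_j)/2,\ j=1,\dots,N\}.$$

**LEMMA 3.1** *Let A1 and A2 hold. Let $F_l,G_l$ be finitely many pairs of continuously differentiable functions on $\mathbb R^N$ with bounded gradients. Suppose that*

$$\sum_lB\{\nabla F_l(\mu),\nabla G_l(\mu')\}\ge0$$

*for all $\mu,\mu'\in C$ and all admissible $B$. Then $\sum_l\operatorname{Cov}\{F_l(\mu),G_l(\mu)\mid R\}\ge0$.*

*Proof:* Appendix A.1.

On $C$, the empirical trimmed mean is linear in $\mu$, with $s\nabla\tilde T_s=\Pi E_s$. The gradient of the smoothed trimmed mean depends on the data, and in skewed samples it need not belong to $\mathcal D$. The next lemma overcomes this difficulty.

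**LEMMA 3.2** *Let A3 hold and fix $h>0$. For $s\in(0,1]$, the statistic $\hat T_s$ is a continuously differentiable function of the responses with a bounded gradient. Put $W_s(\mu)=s\nabla\hat T_s(\mu)$. Then*

$$B\{W_s(\mu),W_{s'}(\mu')\}\le\tfrac12B\{W_s(\mu)+E_s,\ E_{s'}\}$$

*for all $s,s'\in(0,1]$, all $\mu,\mu'\in C$, and all admissible $B$.*

*Proof:* Appendix A.2.

**THEOREM 3.3** *Under A1 to A4, both estimators are unbiased given $R$. For every $k\ge1$, almost surely,*

$$E[\{\hat m-m(\boldsymbol x)\}^2\mid R]+\tfrac13\,E[(\tilde m-\hat m)^2\mid R]\ \le\ E[\{\tilde m-m(\boldsymbol x)\}^2\mid R].\tag{2}$$

*The same inequality therefore holds without conditioning on $R$. If $k\ge3$, if $h$ and $\lambda$ are non-random, and if $T$ is not the untrimmed mean, then $\hat m$ has a strictly smaller mean squared error than $\tilde m$.*

*Proof:* Appendix A.3.

The form of the gain in (2) is correct up to its constant. As $h\to\infty$, the estimator $\hat m$ tends to the local mean $\bar Y$, which is the Nadaraya-Watson estimator (see Appendix A.3). For normal errors, $\bar Y$ is independent of $\tilde m-\bar Y$. The constant $1/3$ thus cannot be replaced by a number greater than one.

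With a scale equivariant bandwidth, the result extends to dependent errors with heavy tails, such as multivariate Student errors with more than two degrees of freedom.

**COROLLARY 3.4** *Let A2 and A3 hold, let $k\ge2$, and let $\lambda$ be non-random. Let $h$ be an almost surely positive function of $R$ that is homogeneous of degree one. Suppose that the error vector of the window is spherically symmetric, almost surely nonzero, and square integrable. Then the unconditional version of (2) holds.*

*Proof:* Appendix A.4.

One can also smooth the score instead of the distribution function. The estimator then remains linear in the order statistics, and Lemma 3.1 gives a comparison for all convex losses.

**COROLLARY 3.5** *Let A1 and A2 hold. Let $\tilde m_1,\tilde m_2$ be the empirical L-estimators with non-random measures $\lambda_1,\lambda_2$ such that*

$$\int\min(\tau/s,1)\,d\lambda_2(s)\le\int\min(\tau/s,1)\,d\lambda_1(s),\qquad 0<\tau\le1,$$

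*where $\tau/0=\infty$. Then $E\phi\{\tilde m_2-m(\boldsymbol x)\}\le E\phi\{\tilde m_1-m(\boldsymbol x)\}$ for every convex $\phi$ and every $k$.*

*Proof:* Appendix A.4.

Under these assumptions, every convex risk of the trimmed mean is therefore nondecreasing in the trimming proportion. Likewise, the median estimator of Harrell and Davis (1982) is never worse than the sample median.

## 4 Non-constant regression functions

Let the pairs $(\boldsymbol X_i,\varepsilon_i)$ be i.i.d., with $\varepsilon_i\sim N(0,\sigma^2)$ independent of $\boldsymbol X_i$. Let the window consist of the observations with $\boldsymbol X_i$ in a fixed set $S$ of positive probability. We now condition only on their number $k\ge1$.

Let $\theta$ and $\sigma_m^2$ be the mean and the variance of $m(\boldsymbol X)$ given $\boldsymbol X\in S$. Put $b=\theta-m(\boldsymbol x)$ and $\sigma_*^2=\sigma^2+\sigma_m^2$. We write $E_*$ for the expectation under which $Y_1,\dots,Y_k$ are i.i.d. $N(\theta,\sigma_*^2)$.

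**THEOREM 4.1** *In this setting, let A3 hold, let $h$ and $\lambda$ be non-random, and let (1) have a square integrable score $J$. Suppose that $|m-\theta|\le\omega\le\sigma/2$ on $S$, and put*

$$V=\frac{\sigma_*^2}{k}\int_0^1J^2,\qquad \delta^2=\exp\{2k(2\omega/\sigma)^6\}-1 .$$

*Then, for every $h>0$,*

$$E[\{\tilde m-m(\boldsymbol x)\}^2\mid k]-E[\{\hat m-m(\boldsymbol x)\}^2\mid k]\ \ge\ \tfrac13E_*(\tilde m-\hat m)^2-4\delta(V+b^2).$$

*Proof:* Appendix A.5.

The quantity $V+b^2$ has the usual order of the mean squared error, and $\delta$ does not depend on $h$. Suppose that $m$ is Lipschitz, that $S$ is a ball of radius $h_{\boldsymbol x}\asymp n^{-1/(d+4)}$ around $\boldsymbol x$, and that $k\asymp nh_{\boldsymbol x}^d$. Then $\delta=O(h_{\boldsymbol x})$. The remainder is thus negligible relative to $V+b^2$ at the standard regressor bandwidth, without undersmoothing and uniformly in the response bandwidth.

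## 5 Role of the assumptions

In each of the following examples, one condition of Theorem 3.3 is dropped and smoothing increases the mean squared error. The errors are normal unless stated otherwise. The standard facts on order statistics can be found in David and Nagaraja (2003).

### 5.1 *Unequal weights*

Give three observations the weights $0.49$, $0.49$, and $0.02$ in $\tilde F$ and $\hat F$. The weighted median is then the ordinary median, whose variance is $(1-\sqrt3/\pi)\sigma^2<0.45\sigma^2$. As $h\to\infty$, the smoothed median tends to the weighted mean, whose variance is $0.4806\sigma^2$. Hence there is no version of Theorem 3.3 for arbitrary kernel weights and arbitrary designs.

### 5.2 *Shape of the score*

Let $k=3$. Let $J=2$ on $(0,\frac16)\cup(\frac56,1)$, $J=1$ on $(\frac13,\frac23)$, and $J=0$ elsewhere. This score is symmetric but not unimodal, and $\tilde m=\bar Y$.

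For the uniform kernel on $[-1,1]$ and the sample $(0,0,t)$ with $t>2h$, direct integration gives $\hat m=t/3+h/12$. So $\hat m-\bar Y$ is nonzero with positive probability. It is independent of $\bar Y$, and smoothing increases the risk for every $h$.

### 5.3 *Shape of the kernel*

Let $K$ be uniform on $[-2,-1]\cup[1,2]$ and let $h=R_N$. Then $\hat F=1/2$ exactly on $[Y_{(1)},Y_{(k)}]$, so the smoothed median is the midrange. Its variance is of order $1/\log k$, whereas that of the median is of order $1/k$.

### 5.4 *Error distribution*

For standard double exponential errors, $k$ times the risk of the median tends to one. With a fixed $h$, the smoothed median is the M-estimator with the continuous score $\psi=2K_I(\cdot/h)-1$. Its asymptotic variance is $E\psi^2/(E\psi')^2=E\psi^2/(E|\psi|)^2>1$. By Fatou's lemma, it is worse than the median for all large $k$.

## 6 Conclusion

In a homogeneous normal sample with equal weights, smoothing by a symmetric log-concave kernel never increases the mean squared error of a symmetric unimodal L-estimator. For this model, the hypothesis of Čížek, Tamine, and Härdle (2006) thus holds at every sample size and every bandwidth.

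Three questions remain open. We do not know whether the constant $1/3$ can be raised to one, or whether the risk is monotone in $h$. Finally, a cross-validated bandwidth is generally not a function of the quasi-ranges, and our results do not cover it.

## Appendix A: Proofs

In A.1 to A.4, we take $m(\boldsymbol x)=0$ without loss of generality. For a bounded function $f$ on $(0,1)$, write $I_f(\tau)=\int_0^\tau f$ and $\bar f=I_f(1)$. We write $f\preceq g$ if $I_f\le I_g$ and $\bar f=\bar g$.

Integration by parts shows that $f\preceq g$ implies $\langle f,z\rangle\le\langle g,z\rangle$ for $z\in\mathcal D$. Since $\Pi$ is self-adjoint and preserves $\mathcal D$, every admissible form satisfies

$$f\preceq g,\ z\in\mathcal D\quad\Longrightarrow\quad B(f,z)\le B(g,z)\ \text{ and }\ B(z,f)\le B(z,g).\tag{3}$$

### A.1 *Proof of Lemma 3.1*

The map from the order statistics to $(\mu,R)$ is a linear bijection, with $R_1$ omitted for odd $k$. The ordering and support constraints become $\mu\in C$, and

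$$\sum_iY_i^2=k\langle\mu,\mu\rangle+k\langle R,R\rangle/4 .$$

Hence the law $\nu$ of $\mu$ given $R$ has a density proportional to

$$\exp\{-c\langle\mu,\mu\rangle/2\}\,I(\mu\in C),\qquad c=k/\sigma^2.\tag{4}$$

We may assume $c>0$. If $c=0$, then $C$ is compact and the assertion follows by letting $c\downarrow0$.

Choose smooth convex functions $\chi_j\ge0$, with bounded derivatives of order two and higher, that vanish exactly on $\{|v|\le(R_{j+1}-R_j)/2\}$. In particular, $\chi_N=0$ if $a=\infty$. For $M>0$, let $\nu_M$ have a density proportional to $e^{-\Psi}$, where

$$\Psi(\mu)=c\langle\mu,\mu\rangle/2+M\sum_{j=1}^N\chi_j(\mu_j-\mu_{j+1}).$$

By dominated convergence, $\nu_M(C)\to1$ as $M\to\infty$, and the covariances under $\nu_M$ tend to those under $\nu$.

Let $H$ be the Hessian of $\Psi$. It is self-adjoint and bounded, and $H\ge c\,\mathrm{Id}$. For $z\in\mathbb R^N$, put $z_{N+1}=0$ and $\Delta_j=z_j-z_{j+1}$. Then $z\in\mathcal D$ if and only if all $\Delta_j\ge0$. We have

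$$(Hz)_j=cz_j+(\kappa_j\Delta_j-\kappa_{j-1}\Delta_{j-1})/\ell_j,$$

where $\kappa_j=M\chi_j''(\mu_j-\mu_{j+1})\ge0$ and $\kappa_0=0$. The $j$th difference of $Hz$ is therefore a bounded multiple of $\Delta_j$, plus the terms

$$-\kappa_{j-1}\Delta_{j-1}/\ell_j\quad\text{and}\quad-\kappa_{j+1}\Delta_{j+1}/\ell_{j+1},$$

the latter being absent for $j=N$. It follows that $\mathrm{Id}-\epsilon H$ preserves $\mathcal D\cap\mathbb R^N$ for all small $\epsilon>0$, uniformly in $\mu$.

Let $Z_t$ be the stationary solution of $dZ_t=-\nabla\Psi(Z_t)\,dt+\sqrt2\,d\beta_t$, where $\beta$ is a standard Brownian motion for $\langle\cdot,\cdot\rangle$. This diffusion is reversible with respect to $\nu_M$. Denote its semigroup by $\mathcal P_t$. The derivative $A_t$ of $Z_t$ with respect to the starting point solves

$$\dot A_t=-H(Z_t)A_t,\qquad A_0=\mathrm{Id}.$$

Thus $\|A_t\|\le e^{-ct}$ and $\nabla\mathcal P_tG(\mu)=E[A_t^*\nabla G(Z_t)\mid Z_0=\mu]$. The standard identity $\operatorname{Cov}_{\nu_M}(F,G)=\int_0^\infty\!\int\langle\nabla F,\nabla\mathcal P_tG\rangle\,d\nu_M\,dt$ (see Bakry, Gentil, and Ledoux, 2014) now gives the Helffer-Sjöstrand representation

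$$\operatorname{Cov}_{\nu_M}(F,G)=\int_0^\infty E\langle A_t\nabla F(Z_0),\nabla G(Z_t)\rangle\,dt.\tag{5}$$

Along each path, $A_t$ is a limit of products of the self-adjoint maps $\mathrm{Id}-\epsilon H(Z_{i\epsilon})$. Its adjoint is the limit of the reversed products. Both therefore preserve $\mathcal D\cap\mathbb R^N$, and $A_t$ defines an admissible form.

Sum (5) over the pairs $F_l,G_l$. By hypothesis, the summed integrand is nonnegative when $Z_0,Z_t\in C$. It is always bounded in absolute value by $\Gamma e^{-ct}$, where $\Gamma$ does not depend on $M$. Hence

$$\sum_l\operatorname{Cov}_{\nu_M}(F_l,G_l)\ge-2\Gamma\{1-\nu_M(C)\}/c .$$

Letting $M\to\infty$ completes the proof. ∎

### A.2 *Proof of Lemma 3.2*

Let $0\le W\le1$ and $s=\bar W$, so that $W\preceq E_s$. We call $W$ *regular* if there are $P,D,Q,L\in\mathcal D$ such that

$$W=2P-D,\qquad P-D\preceq Q,\qquad P+Q\preceq\tfrac12(W+E_s),\tag{6}$$

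$$L\preceq W\preceq\tfrac12(L+E_s).\tag{7}$$

Every nonincreasing $W$ is regular, with $P=Q=W/2$, $D=0$, and $L=W$.

*Step 1: regularity implies the inequality.* Let $W$ and $W'$ be regular, and mark the objects belonging to $W'$ by primes. Repeated use of (3), together with $L'\preceq W'\preceq E_{s'}$, gives

$$\begin{aligned}
B(W,W')&=B(P,2W')-B(D,W')\\
&\le B(P,L'+E_{s'})-B(D,L')\\
&=B(P,E_{s'})+B(P-D,L')\\
&\le B(P,E_{s'})+B(Q,L')\\
&\le B(P+Q,E_{s'})\ \le\ \tfrac12B(W+E_s,E_{s'}).
\end{aligned}$$

It remains to prove that $\hat T_s$ is continuously differentiable with a bounded gradient, and that $W_s(\mu)$ is regular with integral $s$. For $s=1$, $\hat T_s$ is the mean and $W_s=1$. From now on, let $\alpha=(1-s)/2\in(0,1/2)$.

*Step 2: the gradient.* Let $\xi$ have the density $K$. For responses $y\in\mathbb R^k$, let $c_-<c_+$ be quantiles of $\hat F$ of orders $\alpha$ and $1-\alpha$. The formula of Rockafellar and Uryasev (2000) for a tail mean states that

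$$U(y):=k\int_{1-\alpha}^1\hat F^{-1}(u)\,du=\min_{v}\Big\{k\alpha v+\sum_iE(y_i+h\xi-v)_+\Big\},$$

with the minimum attained at $v=c_+$.

The function $U$ is convex. It lies below the differentiable function obtained by freezing $v$ at $c_+$, and touches it at $y$. Hence $U$ is differentiable, and so continuously differentiable, with

$$\partial U/\partial y_i=p_i:=\Pr(y_i+h\xi>c_+).$$

Put $q_i=\Pr(y_i+h\xi<c_-)$. Since $ks\hat T_s=\sum_iy_i-U(y)+U(-y)$, we obtain

$$w_i:=ks\,\frac{\partial\hat T_s}{\partial y_i}=1-p_i-q_i\in[0,1],\qquad\sum_ip_i=\sum_iq_i=k\alpha.\tag{8}$$

Now let $y_1\le\dots\le y_k$ be the sample corresponding to $\mu\in C$. Identify $(w_i)$ with the function $w$ that equals $w_i$ on $((i-1)/k,i/k)$, and do the same for other vectors in $\mathbb R^k$. By the chain rule, $W_s(\mu)$ is the *fold* of $w$:

$$W_s(\mu)(t)=\tfrac12\big\{w(\tfrac{1-t}2)+w(\tfrac{1+t}2)\big\},\qquad 0<t<1 .$$

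By (8), its integral is $s$.

*Step 3: use of log-concavity.* Put $u_i=p_i-q_i$. This sequence is nondecreasing, lies in $[-1,1]$, and sums to zero. We claim that there is a probability measure $\pi$ on $[0,1]$ such that

$$w_i=\int\{1-\max(|u_i|,\eta)\}\,d\pi(\eta),\qquad i=1,\dots,k.\tag{9}$$

Let $\gamma=(c_+-c_-)/(2h)$ and $z_i=\{y_i-(c_++c_-)/2\}/h$. Then $w_i=w^*(z_i)$ and $u_i=u^*(z_i)$, where

$$w^*(z)=K_I(z+\gamma)-K_I(z-\gamma),\qquad u^*(z)=K_I(z+\gamma)+K_I(z-\gamma)-1 .$$

The first function is even and the second is odd. For $z\ge0$ we have $K(z+\gamma)\le K(z-\gamma)$. On this half-line, both functions therefore vary only on the interval where $K(z-\gamma)>0$. There,

$$-\frac{dw^*}{du^*}=\frac{1-r(z)}{1+r(z)},\qquad r(z)=\frac{K(z+\gamma)}{K(z-\gamma)}\in[0,1],$$

and $r$ is nonincreasing because $K$ is log-concave.

Consequently $w^*=\Lambda(|u^*|)$, where $\Lambda(1)=0$ and $-\Lambda'$ is nondecreasing with values in $[0,1]$. Define $\pi$ by $\pi[0,v]=-\Lambda'(v+)$ for $v<1$, and place the remaining mass at 1. Then

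$$\Lambda(v)=\int_v^1\pi[0,t]\,dt=\int\{1-\max(v,\eta)\}\,d\pi(\eta),$$

which proves (9).

The relations (6) and (7) are preserved by mixtures. Indeed, if $s=\int s(\eta)\,d\pi(\eta)$, then $\int E_{s(\eta)}\,d\pi(\eta)\preceq E_s$ by the concavity of $s\mapsto\min(\tau,s)$. It thus suffices to show that the fold $W$ of $1-\max(|u|,\eta)$ is regular for each $\eta$. The functions constructed below are bounded by one and measurable in $\eta$. In the remaining steps, $s$ denotes $\bar W$.

*Step 4: the two halves of the sample.* Put $v(t)=u(\frac{1+t}2)$ and $l(t)=-u(\frac{1-t}2)$. Both functions are nondecreasing, $\bar v=\bar l$, and $v(0+)+l(0+)\ge0$. Since $W$ is symmetric in $v$ and $l$, we may assume that $l_0:=l(0+)\ge v(0+)$. Then $l\ge l_0\ge0$ and $v\ge-l_0$. The functions

$$f=1-\max(l,\eta),\qquad g=1-\max(v,\eta),\qquad\rho=(-v-\eta)_+$$

belong to $\mathcal D$. Moreover, $g_1:=g-\rho=1-\max(|v|,\eta)$, and $W=(f+g_1)/2$.

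If $\rho=0$, then $W$ is nonincreasing and hence regular. Otherwise $\rho>0$ exactly on an initial interval $(0,t_0)$, and $l_0>\eta$. Put $\varphi=1-l_0$. Then

$$f=1-l\le\varphi\le1-\eta,\qquad \rho\le l_0\le1-f,\qquad g=1-\eta\ \text{ and }\ g_1\ge\varphi\ \text{ on }(0,t_0).\tag{10}$$

Since $g\le1-v$ and $\bar v=\bar l$, we also have $\bar g\le\bar f$. Altogether,

$$0<\bar\rho\le t_0(1-\eta)\le\bar g\le\bar f\le\varphi.\tag{11}$$

*Step 5: proof of (6).* Define

$$P=\frac{f+g}4,\qquad D=\frac\rho2,\qquad Q=\frac{(1-\bar\rho/\bar f)f+(1-\bar\rho/\bar g)g}4 .$$

These functions belong to $\mathcal D$ by (11), and $W=2P-D$. The function

$$e=Q-(P-D)=\frac{\bar\rho}4\Big(\frac{2\rho}{\bar\rho}-\frac f{\bar f}-\frac g{\bar g}\Big)$$

has integral zero, and $P+Q=W+e$. We must show that $0\preceq e\preceq(E_s-W)/2$.

As $\rho$ is nonincreasing and vanishes beyond $t_0$, we have $I_\rho(\tau)/\bar\rho\ge\min(\tau/t_0,1)$. The functions $f$ and $g$ are at most $1-\eta$ and have integrals at least $t_0(1-\eta)$. So $I_f(\tau)/\bar f$ and $I_g(\tau)/\bar g$ are at most $\min(\tau/t_0,1)$. This proves $I_e\ge0$.

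For the upper bound, (10) gives $1-W=\{(1-f)+(1-g)+\rho\}/2\ge\rho$. Hence $e\le\rho/2\le(1-W)/2$, which yields the bound for $\tau\le s$. We also have $-e\le P-D\le W/2$. For $\tau>s$, it follows that

$$I_e(\tau)=-\int_\tau^1e\le\frac12\int_\tau^1W=\frac12I_{E_s-W}(\tau).$$

*Step 6: proof of (7).* Define $g_0$ by $I_{g_0}(\tau)=\min\{\varphi\tau,I_{g_1}(\tau)\}$. By (10), this function equals $\varphi\tau$ on $[0,t_0]$. It is concave on $[t_0,1]$, where $g_1=g$, and it never exceeds $\varphi\tau$. It is therefore concave on $[0,1]$. It is also nondecreasing, so $g_0\in\mathcal D$. By (11), $\bar g_1\le\varphi$ and hence $\bar g_0=\bar g_1$.

Thus $L=(f+g_0)/2$ belongs to $\mathcal D$ and satisfies $L\preceq W$. It remains to show that

$$I_{2W-L}(\tau)=\tfrac12\{I_f(\tau)+2I_{g_1}(\tau)-I_{g_0}(\tau)\}\le\min(\tau,s).$$

If $I_{g_0}(\tau)=I_{g_1}(\tau)$, the left side equals $I_W(\tau)$ and the bound holds. Otherwise $I_{g_0}(\tau)=\varphi\tau\ge I_f(\tau)$, and the left side is at most $I_{g_1}(\tau)\le\min(\tau,\bar g_1)$. Finally, $\bar g_1\le(\bar f+\bar g_1)/2=s$ by (11). ∎

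### A.3 *Proof of Theorem 3.3*

Condition on $R$, which fixes $h$ and $\lambda$. Replacing $\mu$ by $-\mu$ replaces the sample by its negative. The law (4) is symmetric and both estimators are odd, so their conditional means vanish.

For $s>0$, we extend the two statistics from $C$ to $\mathbb R^N$. We evaluate $\hat T_s$ at the $k$ responses $\mu_j\pm R_j/2$, whether ordered or not, and we extend $\tilde T_s$ as the linear function $\langle E_s,\mu\rangle/s$. By Lemma 3.2, the two pairs

$$\big(\tfrac12s(\hat T_s+\tilde T_s),\ s'\tilde T_{s'}\big)\quad\text{and}\quad\big(-s\hat T_s,\ s'\hat T_{s'}\big)$$

satisfy the hypothesis of Lemma 3.1. Therefore

$$\operatorname{Cov}(\hat T_s,\hat T_{s'}\mid R)\le\tfrac12\operatorname{Cov}(\hat T_s+\tilde T_s,\tilde T_{s'}\mid R),\qquad s,s'\in(0,1].$$

All these statistics are bounded in absolute value by $\max_i|Y_i|$. By dominated convergence, the inequality extends to $s=0$ and $s'=0$.

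Let $\hat V$ and $\tilde V$ be the conditional variances of $\hat m$ and $\tilde m$. Integrating with respect to $\lambda\otimes\lambda$ gives $\operatorname{Cov}(\hat m,\tilde m\mid R)\ge2\hat V-\tilde V$. Hence

$$E[(\tilde m-\hat m)^2\mid R]=\hat V+\tilde V-2\operatorname{Cov}(\hat m,\tilde m\mid R)\le3(\tilde V-\hat V),$$

which is (2).

Now let $h$ and $\lambda$ be non-random. Each $\hat T_s$ is differentiable at $y=0$, with all partial derivatives equal to $1/k$. For $s>0$ this follows from (8). For $s=0$ it follows from the implicit function theorem, because $K$ is continuous and positive near zero. By dominated convergence,

$$\hat m(ty)/t\to k^{-1}\textstyle\sum_iy_i\qquad\text{as }t\downarrow0 .$$

By scaling, this also shows that $\hat m\to\bar Y$ as $h\to\infty$.

Let $k\ge3$ and take $y=(0,\dots,0,1)$. Then $\tilde T_0(y)=0$, and $\tilde T_s(y)=(1/k-\alpha)_+/(1-2\alpha)<1/k$ for $0<s<1$. Unless $\lambda$ is concentrated at 1, we conclude that $\tilde m(ty)<\hat m(ty)$ for small $t>0$. By continuity, the two estimators differ with positive probability, and the improvement is strict. ∎

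### A.4 *Proofs of Corollaries 3.4 and 3.5*

A nonzero spherically symmetric vector is the product of its length and an independent uniform direction. Under the conditions of Corollary 3.4, the three squares in (2) are homogeneous of degree two in the errors. Each expectation is therefore $E\|\varepsilon\|^2/k$ times its value for standard normal errors, and Theorem 3.3 applies.

For Corollary 3.5, note that $\tilde m_i=\langle z_i,\mu\rangle$ on $C$ for some $z_i\in\mathcal D\cap\mathbb R^N$. At the right endpoints $\tau$ of the cells, $I_{z_i}(\tau)=\int\min(\tau/s,1)\,d\lambda_i(s)$. Hence $z_2\preceq z_1$.

Both estimators have conditional mean zero, so it suffices to consider smooth convex $\phi$ with bounded $\phi''$. By convexity,

$$E[\phi(\tilde m_1)-\phi(\tilde m_2)\mid R]\ge\operatorname{Cov}\{\tilde m_1-\tilde m_2,\ \phi'(\tilde m_2)\mid R\}.$$

The two gradients are $z_1-z_2\succeq0$ and $\phi''(\tilde m_2)z_2\in\mathcal D$. The covariance is thus nonnegative by (3) and Lemma 3.1. ∎

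### A.5 *Proof of Theorem 4.1*

Given $k$, the responses in the window are i.i.d. We first bound the chi-square divergence of their law from $N(\theta,\sigma_*^2)$. We use the Hermite expansion that is standard for normal mixtures with matching moments (see Wu and Yang, 2020).

Let $\zeta$ have the law of $\{m(\boldsymbol X)-\theta\}/\sigma_*$ given $\boldsymbol X\in S$, and let $G$ be an independent standard normal variable. Comparing generating functions shows that the Hermite polynomials $He_j$ satisfy

$$E\,He_j\{(Y_1-\theta)/\sigma_*\}=E(\zeta+\mathrm i\,G\sigma_m/\sigma_*)^j .$$

This vanishes for $j=1,2$. Since $\sigma_m\le\omega$, its square is at most $(\omega/\sigma)^{2j}E(1+G^2)^j$ for every $j$. By Parseval's identity and $2\omega\le\sigma$, the divergence for one observation is at most

$$\sum_{j\ge3}\frac{(\omega/\sigma)^{2j}E(1+G^2)^j}{j!}\le(2\omega/\sigma)^6\,Ee^{(1+G^2)/4}\le2(2\omega/\sigma)^6 .$$

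For $k$ observations it is therefore at most $\delta^2$.

Let $\Delta=\{\tilde m-m(\boldsymbol x)\}^2-\{\hat m-m(\boldsymbol x)\}^2$. The Cauchy-Schwarz inequality gives

$$E(\Delta\mid k)\ge E_*\Delta-\delta\,(\operatorname{Var}_*\Delta)^{1/2}.\tag{12}$$

Under $E_*$, both estimators have mean $\theta$. Theorem 3.3 thus yields $E_*\Delta\ge\frac13E_*(\tilde m-\hat m)^2$.

It remains to bound the variance in (12). Integrating (8) with respect to $s^{-1}d\lambda(s)$ gives $k\,\partial\hat m/\partial y_i=EJ\{\hat F(y_i+h\xi)\}$. If $i$ is chosen uniformly at random, then $\hat F(y_i+h\xi)$ is uniform on $(0,1)$. By Jensen's inequality,

$$\sum_i(\partial\hat m/\partial y_i)^2\le k^{-1}\int_0^1J^2 .$$

The same bound holds almost everywhere for $\tilde m$, whose partial derivatives are integrals of $J$ over intervals of length $1/k$.

Let $\check m$ denote either estimator. The Gaussian Poincaré inequality $\operatorname{Var}_*F\le\sigma_*^2E_*\sum_i(\partial F/\partial y_i)^2$ gives $\operatorname{Var}_*\check m\le V$, and then

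$$\operatorname{Var}_*[\{\check m-m(\boldsymbol x)\}^2]\le4V\,E_*\{\check m-m(\boldsymbol x)\}^2\le4V(V+b^2).$$

Hence $(\operatorname{Var}_*\Delta)^{1/2}\le4(V+b^2)$, and (12) proves the theorem. ∎
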